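# Necessary and Sufficient Nuisance Conditions for Off-Policy Learning under a Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider *off-policy learning* (OPL) when the covariate distribution differs between the historical and evaluation data. Doubly robust learning has regret $O(n^{-1/2})$ if the errors $\alpha_n$ and $\beta_n$ of the estimated density ratio and reward function satisfy $\alpha_n\beta_n=O(n^{-1/2})$. In this paper, we determine which policy classes need this condition when the data-generating process is fixed and $n$ grows. Every closed class with a finite entropy integral has one of three types. The first type needs no nuisance condition. For the second, any known convergence rate suffices, however slow, but consistency alone does not. The third type consists of the uncountable classes. For each of them, every learner has regret at least $(1-o(1))\alpha_n\beta_n$ infinitely often at one fixed distribution, which matches the doubly robust bias term within a factor of two. Finally, we show that if the density ratio is positive and the behavior policy is known, a learner that may leave the class attains $O(n^{-1/2})$ without any evaluation data. For standard classes, no learner confined to the class can do so.

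## 1 Introduction

Treatment rules are often learned from a randomized controlled trial (RCT) and then deployed in another population. Kato, Uehara and Yasui (2020) formalize this task as OPL under a covariate shift. Their Theorem 7 fixes a data-generating process (DGP) and bounds the regret of a doubly robust learner by a multiple of $n^{-1/2}$ for all large $n$. It requires the nuisance estimators to converge faster than $n^{-1/4}$. This requirement remains in an RCT, because the density ratio between the two populations is unknown.

The requirement is inherited from off-policy evaluation, and it is the same for every policy class. However, learning can be easier than evaluation. To choose between two policies, any consistent estimator of their values eventually suffices. We therefore ask: *for which policy classes does OPL need the nuisance rate conditions?*

The VC dimension does not decide this. Consider rules that treat an individual when a covariate is below a threshold. If the covariate is an integer, no nuisance condition is needed. If the covariate is continuous and the threshold must be an integer, the learner needs to know some convergence rate, but any rate will do. If both are continuous, the product rate condition is necessary. We show that these are the only three possibilities.

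**Contributions:** We make four contributions. First, for every uncountable closed class, we prove a regret lower bound equal to the product of the nuisance errors, at a single fixed DGP (Section 3). Second, we construct learners for the remaining classes and obtain a complete classification (Section 4). Third, we show that a positive density ratio removes all nuisance conditions for a learner that may leave the class, but not for one that must stay in it (Sections 5.1 and 5.2). Fourth, we show that an unknown behavior policy cannot be handled in this way (Section 5.3). The proofs are in Appendix A.

**Related work:** Athey and Wager (2021) and Zhou et al. (2023) give sufficient nuisance conditions for OPL. Kato et al. (2020) and Liu et al. (2025) treat a covariate shift. The regret lower bounds of Kitagawa and Tetenov (2018) and Athey and Wager (2021) have order $n^{-1/2}$ and concern sampling noise.

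The closest lower bounds are the structure-agnostic bounds of Balakrishnan et al. (2023) and Jin and Syrgkanis (2025). The latter show that the product rate is minimax optimal for *estimating* a functional under a covariate shift. Their hard distribution changes with $n$. Such bounds cannot answer our question, since they apply equally to the classes that we learn at nearly exponential rates. Ritov and Bickel (1990) and Robins and Ritov (1997) give earlier impossibility results for estimation without smoothness.

Learning rates at a fixed distribution are studied by Antos and Lugosi (1998), Bousquet et al. (2021), and Hanneke and Moran (2026). The last work classifies agnostic binary classification without a shift. There, integer thresholds have rate $e^{-o(n)}$ and real thresholds have rate $o(n^{-1/2})$. We find that OPL with either class is arbitrarily slow under an unknown shift of a continuous covariate.

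Our lower bounds use random sign perturbations (Robins et al., 2009), a hidden target support (Ben-David and Urner, 2012), and a tree of alternatives (Bousquet et al., 2021). The new steps are to iterate these perturbations inside an arbitrary class, to handle classes that contain no such tree, and to prove that DGPs with tied optimal policies are dense.

## 2 Problem Formulation

### 2.1 Data-Generating Process

Let $\mathcal X$ be a standard Borel space with a known base probability measure $\mu$, and let $\mathcal A$ be a finite set of actions. We observe two independent i.i.d. samples,
$$
\{(X_i,A_i,Y_i)\}_{i=1}^{n^{\rm hst}}\sim p(x)\,\pi^{\rm b}(a\mid x)\,p(y\mid a,x),\qquad \{Z_j\}_{j=1}^{n^{\rm evl}}\sim q(z).
$$
Here $p$ and $q$ are densities with respect to $\mu$, $n^{\rm hst}=\lfloor\rho n\rfloor$, $n^{\rm evl}=n-n^{\rm hst}$, and $\rho\in(0,1)$ is fixed. The nuisance functions are the density ratio $r$, defined by $q=rp$, and $f(a,x)=\mathbb E[Y\mid A=a,X=x]$. The behavior policy $\pi^{\rm b}$ is known, except in Section 5.3. We denote a DGP by $P$.

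**Notation:** We write $p(B)=\int_Bp\,d\mu$, and likewise $q(B)$. The norm $\|\cdot\|_2$ is that of $L^2(p\,d\mu)$. For a function $g(a,x)$ and a policy $\pi$, we put $\|g\|_2=\|\max_a|g(a,\cdot)|\|_2$ and $g(\pi,x)=\sum_a\pi(a\mid x)g(a,x)$. The set of atoms of $\mu$ is $\mathcal X_{\rm d}=\{x_1,x_2,\dots\}$, and $\mathcal X_{\rm c}$ is its complement. Sample averages are written $\mathbb E_{n^{\rm hst}}$ and $\mathbb E_{n^{\rm evl}}$.

### 2.2 Off-Policy Learning

For a class $\Pi$ of deterministic policies, define
$$
R_P(\pi)=\int f(\pi,x)q(x)\,d\mu,\qquad {\rm Reg}_P(\pi)=\max_{\pi'\in\Pi}R_P(\pi')-R_P(\pi).
$$
We call $P$ *well specified* if some member of $\Pi$ maximizes $R_P$ among all policies.

Policies that agree $\mu$-almost everywhere are identified, and $d(\pi,\pi')=\mu(\pi\ne\pi')$. Let $N_H(\epsilon,\cdot)$ be the supremum, over finite sequences of covariates, of the $\epsilon$-covering number in normalized Hamming distance (Zhou et al., 2023). The following assumptions hold throughout.

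**Assumption 1.** $0\le r\le C_1$, $\pi^{\rm b}\ge 1/C_2$, and $0\le Y\le1$, where $C_1>1$.

**Assumption 2.** $\Pi$ is the $d$-closure of a countable class $\Pi_0$ with $\kappa:=\int_0^1\sqrt{\log N_H(\epsilon^2,\Pi_0)}\,d\epsilon<\infty$.

Every class with a finite entropy integral has a countable dense subclass. Taking the closure leaves the optimal value unchanged and ensures that it is attained.

A *pilot* is a pair of functions $(\hat r,\hat f)$ with values in $[0,C_1]$ and $[0,1]$. As in Balakrishnan et al. (2023), pilots are nonrandom, which corresponds to conditioning on an independent fold. A *learner* maps $n$, the data, and possibly a pilot to a policy $\hat\pi_n$, measurably in the data. The output may be stochastic. A learner is *proper* if its output is always a member of $\Pi$ or a mixture of members.

*Rates* are sequences $\alpha_n,\beta_n\in(0,1]$ that tend to zero. The learner may know them. Its risk at $P$ is
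$$
\mathcal R_n(P)=\sup\left\{\mathbb E_P[{\rm Reg}_P(\hat\pi_n)]:\ \|\hat r-r\|_2\le\alpha_n,\ \|\hat f-f\|_2\le\beta_n\right\}.
$$
The supremum is over pilots only. The DGP stays fixed as $n$ grows.

**Definition 1.** The class $\Pi$ has

- *type I* if it is countable and has finitely many distinct restrictions to $\mathcal X_{\rm c}$;
- *type II* if it is countable and has infinitely many distinct restrictions to $\mathcal X_{\rm c}$;
- *type III* if it is uncountable.

Finite classes have type I. The three threshold classes of Section 1, with the thresholds $\pm\infty$ included, have types I, II and III, respectively.

### 2.3 Preliminaries

The doubly robust estimator of Kato et al. (2020) is
$$
\hat R_{\rm DRCS}(\pi)=\mathbb E_{n^{\rm hst}}\!\left[\hat r(X)\frac{\pi(A\mid X)}{\pi^{\rm b}(A\mid X)}\{Y-\hat f(A,X)\}\right]+\mathbb E_{n^{\rm evl}}[\hat f(\pi,Z)].
$$
Let $\hat\pi_{\rm DRCS}$ maximize it over $\Pi_0$ to within $1/n$. The following version of their bound is our benchmark.

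**Proposition 1.** The learner $\hat\pi_{\rm DRCS}$ satisfies $\mathcal R_n(P)\le2\alpha_n\beta_n+O(n^{-1/2})$ at every $P$.

## 3 Regret Lower Bounds under a Covariate Shift

Our first result shows that every uncountable class pays the product of the nuisance errors.

**Theorem 1 (Necessity of the product rate).** Let $\Pi$ have type III, and fix the rates and $\pi^{\rm b}$. There is a density $p$ with the following property. For every learner, proper or not, there is a well specified $P$ with this $p$ and $\pi^{\rm b}$ such that
$$
\limsup_{n\to\infty}\frac{\mathcal R_n(P)}{\alpha_n\beta_n}\ge1 .
$$
The statement also holds with $n$ restricted to any infinite set fixed in advance.

We make three comments. First, when $\sqrt n\,\alpha_n\beta_n\to\infty$, the learner $\hat\pi_{\rm DRCS}$ is optimal within a factor of two for every such class. Second, $p$ is chosen before the learner, so knowing the historical covariate distribution does not help. Third, the covariate may be discrete, and $C_1$ may be arbitrarily close to one.

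The next result also covers type II.

**Theorem 2 (Insufficiency of consistency).** Let $\Pi$ have type II or III, fix $\pi^{\rm b}$, and let $\epsilon_n\in(0,1]$ tend to zero. There is a density $p$ with the following property. For every learner, there are a well specified $P$ with this $p$ and $\pi^{\rm b}$, and pilots with $\|\hat r_n-r\|_2+\|\hat f_n-f\|_2\to0$, such that
$$
\limsup_{n\to\infty}\ \mathbb E_P[{\rm Reg}_P(\hat\pi_n)]/\epsilon_n=\infty .
$$

We then say that learning is *arbitrarily slow*. The theorem applies in particular to learners that use no pilot. If $\mu$ has no atoms, it covers every infinite class.

## 4 OPL without the Product Rate Condition

We now construct proper learners for countable classes. Fix any $\psi(n)\ge0$ with $\psi(n)=o(n)$, and put
$$
\tau_n=\left(\frac{\psi(n)+\log n}{n}\right)^{1/4},\qquad k_n=\lfloor\tau_n^{-1/2}\rfloor .
$$
Given a list $\pi_1,\pi_2,\dots$, value estimates $\hat R$, and a tolerance $t$, the rule ${\rm First}(\hat R,t)$ returns $\pi_j$ for the least $j\le n$ such that
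$$
\hat R(\pi_j)\ge\max_{i\le n}\hat R(\pi_i)-2t .
$$
This is identification by enumeration (Gold, 1967; Cover, 1973). It needs a valid tolerance that tends to zero, but the speed does not matter.

**Theorem 3 (Any known rate suffices).** Let $\Pi$ have type I or II, and apply ${\rm First}(\hat R_{\rm DRCS},\alpha_n\beta_n+\tau_n)$ to an enumeration of $\Pi$. For every $P$ there is $n_0$ such that, for all $n\ge n_0$ and all pilots with errors at most $\alpha_n$ and $\beta_n$, the regret is zero with probability at least $1-e^{-\psi(n)}$.

For type I, the data supply a valid tolerance on the atoms. Only finitely many comparisons involve $\mathcal X_{\rm c}$, and consistency is enough for those.

Fix nested partitions $\mathcal Q_1,\mathcal Q_2,\dots$ that generate the $\sigma$-field of $\mathcal X$, where $\mathcal Q_k$ has at most $k$ cells. The *histogram estimator* $\hat f_{\rm H}(a,x)$ is the mean reward of the observations with action $a$ and covariate in the $\mathcal Q_{k_n}$-cell of $x$. It is zero if there are none.

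> **Algorithm 1: OPL for type I without pilots**
>
> 1. Split $\Pi$ into groups $\Pi^1,\dots,\Pi^J$ according to the restriction to $\mathcal X_{\rm c}$, and enumerate each group.
> 2. Let $S$ consist of the atoms $x_i$, $i\le k_n$, at which every pair $(a,x_i)$ has relative frequency at least $\sqrt{\tau_n}$ in the historical data. Let $\tilde f(a,x_i)$ be the mean reward at that pair.
> 3. Let $\hat q$ be the empirical measure of the evaluation data. Put $\hat R_{\rm d}(\pi)=\sum_{x\in S}\hat q(\{x\})\tilde f(\pi,x)$ and $T=5\sqrt{\tau_n}+\hat q(\mathcal X_{\rm d}\setminus S)$.
> 4. Apply ${\rm First}(\hat R_{\rm d},T)$ to each group. Among the $J$ results, return one that maximizes $\mathbb E_{n^{\rm evl}}[\hat f_{\rm H}(\pi,Z)]$.

**Theorem 4 (No nuisance condition).** Let $\Pi$ have type I. For every $P$ and all large $n$, Algorithm 1 has zero regret with probability at least $1-e^{-\psi(n)}$.

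These results answer the question of Section 1.

**Corollary 1 (Classification).**

1. Without pilots, some learner has expected regret at most $O(n^{-1/2})$ at every $P$ if and only if $\Pi$ has type I.
2. With pilots of known rates, some learner has $\mathcal R_n(P)\le O(n^{-1/2})$ at every $P$ if and only if $\Pi$ is countable or $\alpha_n\beta_n=O(n^{-1/2})$.

*Table 1: Regret guarantees at a fixed DGP. The entry $e^{-o(n)}$ means that $e^{-\psi(n)}$ is attainable for every $\psi(n)=o(n)$.*

| Type | Threshold example | No pilots, or only consistent pilots | Pilots with known rates |
|---|---|---|---|
| I | integer covariate | $e^{-o(n)}$ | $e^{-o(n)}$ |
| II | real covariate, integer threshold | arbitrarily slow | $e^{-o(n)}$ |
| III | real covariate, real threshold | arbitrarily slow | between $(1-o(1))\alpha_n\beta_n$ and $2\alpha_n\beta_n+O(n^{-1/2})$ |

**Remark 1 (Scope).** The sample size at which Theorems 3 and 4 take effect depends on $P$, so they are not minimax statements. The lower bounds hold infinitely often, as is usual at a fixed distribution. They assume no structure of $r$ and $f$, such as smoothness, beyond the accuracy of the pilots.

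## 5 OPL with a Positive Density Ratio

In the proofs of Theorems 1 and 2, $r$ vanishes on a set that the learner cannot locate. We now remove this possibility. The answer then depends on whether the learner must be proper.

### 5.1 Improper Learners

Suppose that $\mathcal X_+=\{r>0\}$ is known up to a $p$-null set. This holds if $r>0$ everywhere. It also holds if $q$ is known, which is the case considered in Remark 3 of Kato et al. (2020).

> **Algorithm 2: OPL without evaluation data**
>
> 1. Split the historical data into halves. Let $\hat V_i(\pi)$ be the average of $1_{\mathcal X_+}(X)\pi(A\mid X)Y/\pi^{\rm b}(A\mid X)$ over half $i$.
> 2. Let $\hat\pi^{1}$ maximize $\hat V_1$ over $\Pi_0$ to within $1/n$.
> 3. Let $\hat\pi^{2}(x)$ maximize $\hat f_{\rm H}(\cdot,x)$, computed from the first half with $\psi(n)=\log n$.
> 4. Return whichever of $\hat\pi^1$ and $\hat\pi^2$ has the larger value of $\hat V_2$.

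**Theorem 5 (The support suffices).** If $P$ is well specified and $n^{\rm hst}\ge2$, Algorithm 2 has expected regret at most $cC_1C_2(1+\kappa)/\sqrt{n^{\rm hst}}$, where $c$ is universal. Otherwise, its regret is negative with probability at least $1-1/n$ for all large $n$. Hence
$$
\mathbb E_P[\max\{{\rm Reg}_P(\hat\pi_n),0\}]=O(n^{-1/2})
$$
at every $P$ with $\{r>0\}=\mathcal X_+$.

The proof combines two known ideas. Under correct specification, positive reweighting preserves the optimal policy (Kallus, 2021). Under misspecification, a universally consistent learner eventually beats the whole class.

### 5.2 Proper Learners

A policy class often encodes legal or practical constraints, so leaving it may not be allowed. In that case the product rate returns, however small the shift.

Take $p\equiv1$, fix $\pi^{\rm b}$, and let $0<\eta\le\min(1/2,C_1-1)$. Let $\mathcal M_\eta$ be the set of DGPs with binary rewards and $|r-1|\le\eta$. It is complete under the metric $\|r-r'\|_2+\|f-f'\|_2$. A subset is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, residual sets are dense.

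**Theorem 6 (Generic lower bound).** Suppose that $\mu$ has no atoms and $\Pi$ has no isolated points. For all rates and every proper learner, the set
$$
\Big\{P\in\mathcal M_\eta:\ \limsup_{n\to\infty}\mathcal R_n(P)/(\alpha_n\beta_n)\ge1\Big\}
$$
is residual. In particular, proper learning without pilots is arbitrarily slow on $\mathcal M_\eta$.

The condition on $\Pi$ holds for every connected class with at least two members, such as thresholds or halfspaces when $\mu$ has a Lebesgue density. In contrast, Algorithm 2 attains $O(n^{-1/2})$ everywhere on $\mathcal M_\eta$.

### 5.3 Comparison with an Unknown Behavior Policy

The estimator $\hat R_{\rm DRCS}$ uses the density ratio and the behavior policy only through their quotient. For learning, the two are not interchangeable, because Theorem 5 has no counterpart when their roles are exchanged.

**Theorem 7.** Let $\Pi$ have type III, let $C_2\ge2|\mathcal A|$, and let $\epsilon_n\in(0,1]$ tend to zero. For every learner that is given neither pilots nor $\pi^{\rm b}$, proper or not, there is a DGP with $r\equiv1$ such that $\limsup_n\mathbb E_P[{\rm Reg}_P(\hat\pi_n)]/\epsilon_n=\infty$.

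## 6 Conclusion and Future Direction

We classified policy classes by the nuisance information that OPL needs under a covariate shift: none, any known rate, or the product rate. In an RCT, a learner that may leave the class needs only the support of the density ratio.

Two questions remain open. One is the exact constant, between one and two, for a given class of type III. The other is the classification of proper learning with a positive density ratio when the class has isolated points.

## A Proofs

### A.1 Standard Facts and Proof of Proposition 1

The class $\Pi$ is compact. Indeed, take finitely many members of $\Pi_0$ that are pairwise more than $2\epsilon$ apart in $d$. By the law of large numbers, the same holds in Hamming distance on some sample, so there are at most $N_H(\epsilon,\Pi_0)<\infty$ of them. Thus $\Pi$ is a closed, totally bounded subset of a complete space. Each $R_P$ is $d$-continuous because $q$ is integrable.

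We use the following consequence of symmetrization and Dudley's inequality (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8). Let $(X_i,\Gamma_i)$, $i\le m$, be i.i.d. with $\Gamma_i\in[-C,C]^{\mathcal A}$, and let $W(\pi)$ be the centered average of $\Gamma_i(\pi(X_i))$. Then, for a universal $c$,
$$
\mathbb E\sup_{\pi,\pi'\in\Pi_0}|W(\pi)-W(\pi')|\le cC\kappa/\sqrt m. \tag{1}
$$

Direct calculation and the Cauchy–Schwarz inequality give
$$
|\mathbb E_P\hat R_{\rm DRCS}(\pi)-R_P(\pi)|=\left|\int(\hat r-r)(x)\,(f-\hat f)(\pi,x)\,p\,d\mu\right|\le\alpha_n\beta_n. \tag{2}
$$
Hence the regret of $\hat\pi_{\rm DRCS}$ is at most $1/n+2\alpha_n\beta_n$ plus one supremum of the form (1) for each sample. This proves Proposition 1. ∎

### A.2 Tools for the Lower Bounds

In this subsection, all DGPs have binary rewards and a common $p$. We let $\hat\pi$ be any policy computed from the $n$ observations, for example the output of a learner with a fixed pilot. The DGPs form a complete space under
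$$
\Delta(P,P')=\|r-r'\|_2+\|f-f'\|_2+\Big\|\sum_a|\pi^{\rm b}(a\mid\cdot)-\pi^{{\rm b}\prime}(a\mid\cdot)|\Big\|_2 .
$$

**Lemma 1.** For every policy $\pi$, $|R_P(\pi)-R_{P'}(\pi)|\le C_1\Delta(P,P')$. Moreover,
$$
|\mathbb E_P{\rm Reg}_P(\hat\pi)-\mathbb E_{P'}{\rm Reg}_{P'}(\hat\pi)|\le(n+2C_1)\Delta(P,P').
$$

*Proof.* The first claim follows from $|rf-r'f'|\le|r-r'|+C_1|f-f'|$. The laws of one observation are within $\Delta$ in total variation, so the laws of the data are within $n\Delta$. Since values lie in $[0,1]$, the second claim follows. ∎

By the first claim, a limit of well specified DGPs is well specified.

Let a set $B$ be partitioned into cells $B_1^\pm,\dots,B_N^\pm$ of equal $p$-mass. For $\sigma\in\{\pm1\}^N$, put
$$
s_\sigma=\sum_{j=1}^N\sigma_j(1_{B_j^+}-1_{B_j^-}).
$$
A family of DGPs $(P_\sigma)$ is a *sign perturbation* of $P$ if it satisfies two conditions:

- the values of $r_\sigma,\pi^{\rm b}_\sigma,f_\sigma$ at $x$ depend on $\sigma$ only through $s_\sigma(x)$;
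- the uniform averages over $\sigma$ of $r_\sigma$, $\pi^{\rm b}_\sigma$ and $\pi^{\rm b}_\sigma f_\sigma$ are $r$, $\pi^{\rm b}$ and $\pi^{\rm b}f$.

Let $\bar R$ be the average of $R_{P_\sigma}$ over $\sigma$.

**Lemma 2.** In every sign perturbation, some $\sigma$ satisfies
$$
\mathbb E_{P_\sigma}{\rm Reg}_{P_\sigma}(\hat\pi)\ge\max_\Pi\bar R-\mathbb E_P\bar R(\hat\pi)-C_1n^2/N .
$$

*Proof.* Write $\mathbb E_{P_\sigma}R_{P_\sigma}(\hat\pi)$ as an integral over the data and one more point $z$. The integrand is the product of the $n$ observation densities and the factor $q_\sigma(z)f_\sigma(\hat\pi,z)$. Let $E$ be the set on which no two of the $n+1$ covariates lie in the same pair $B_j^+\cup B_j^-$.

Fix a point of $E$. Each factor depends on at most one coordinate of $\sigma$, and no two factors depend on the same coordinate. The average of the product is therefore the product of the averages. This last product is nonnegative, and its integral over the whole space is $\mathbb E_P\bar R(\hat\pi)$.

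Each pair has mass at most $C_1/N$ under both $p$ and $q_\sigma$. Since $f_\sigma\le1$, the integral over the complement of $E$ is at most $\binom{n+1}2C_1/N\le C_1n^2/N$.

Thus the average of $\mathbb E_{P_\sigma}R_{P_\sigma}(\hat\pi)$ is at most $\mathbb E_P\bar R(\hat\pi)+C_1n^2/N$. The average of $\max_\Pi R_{P_\sigma}$ is at least $\max_\Pi\bar R$. The claim follows. ∎

Let $\pi^0,\pi^1\in\Pi$ differ at every point of $B$, and put
$$
e(a,x)=1_B(x)\{\pi^1(a\mid x)-\pi^0(a\mid x)\},\qquad L(\pi)=\int e(\pi,x)\,p\,d\mu .
$$
Then $L(\pi^1)=p(B)=-L(\pi^0)$. We mostly use the two families
$$
r_\sigma=r+hs_\sigma,\qquad f_\sigma=f\pm\delta s_\sigma e,\qquad\pi^{\rm b}_\sigma=\pi^{\rm b}. \tag{3}
$$
Since $\int s_\sigma p\,d\mu=0$, these are sign perturbations whenever $r_\sigma\in[0,C_1]$ and $f_\sigma\in[0,1]$. They satisfy
$$
\bar R=R_P\pm h\delta L,\qquad\|r_\sigma-r\|_2=h\sqrt{p(B)},\qquad\|f_\sigma-f\|_2=\delta\sqrt{p(B)} .
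$$

**Lemma 3.** Suppose that $\pi^0$ and $\pi^1$ both maximize $R_P$ over $\Pi$, and that $\mathbb E_P{\rm Reg}_P(\hat\pi)\ge0$. Consider two sign perturbations of $P$ with $\bar R=R_P+tL$ and $\bar R=R_P-tL$. Some member $P'$ of one of them satisfies
$$
\mathbb E_{P'}{\rm Reg}_{P'}(\hat\pi)\ge t\,p(B)-C_1n^2/N .
$$

*Proof.* For both signs, $\max_\Pi\bar R\ge\max_\Pi R_P+t\,p(B)$. Average the two bounds of Lemma 2. The terms $\pm t\,\mathbb E_PL(\hat\pi)$ cancel, and what remains is at least $\mathbb E_P{\rm Reg}_P(\hat\pi)+t\,p(B)-C_1n^2/N$. ∎

### A.3 Proof of Theorem 1

We first find a tree of disagreement sets in an arbitrary uncountable class.

**Lemma 4.** Let $\Pi$ be uncountable, and let $N_1,N_2,\dots$ be positive integers. There are policies $\pi_u\in\Pi$ and pairwise disjoint sets $G$ and $B_u$, where $u$ ranges over finite binary words, such that $\mu(G)>0$ and:

1. $\pi_{u0}$ and $\pi_{u1}$ differ at every point of $B_u$;
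2. $\pi_v=\pi_{ub}$ on $B_u$ whenever $b\in\{0,1\}$ and $v$ begins with $ub$;
3. $B_u$ can be partitioned into $2N_{|u|+1}$ cells of positive $\mu$-measure.

*Proof.* It suffices to construct everything except $G$. We can then apply the result to $1,N_1,N_2,\dots$, take the root set as $G$, and keep the subtree below the word $0$.

The restrictions of $\Pi$ to at least one of $\mathcal X_{\rm c}$ and $\mathcal X_{\rm d}$ are uncountable. We work on that part, and extend the chosen restrictions to members of $\Pi$ at the end. Let $\Pi'$ be the set of restrictions all of whose neighborhoods in the restricted class are uncountable. By separability, only countably many restrictions lie outside $\Pi'$. Hence every neighborhood of a point of $\Pi'$ contains uncountably many points of $\Pi'$.

Choose the root policy in $\Pi'$, and process the words in breadth-first order. At a word $u$, set $\pi_{u0}=\pi_u$, choose $\pi_{u1}\in\Pi'\setminus\{\pi_u\}$ as described below, and put $D_u=\{\pi_{u0}\neq\pi_{u1}\}$.

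*On $\mathcal X_{\rm c}$,* make $\mu(D_u)$ at most one third of the measure of the previous disagreement set. Let $B_u$ be $D_u$ minus all later disagreement sets. Then $\mu(B_u)\ge\mu(D_u)/2>0$. Property 3 holds because there are no atoms.

*On $\mathcal X_{\rm d}$,* all sets $B_u$ will be finite. Every policy close enough to $\pi_u$ agrees with it on the finitely many atoms already used. Only countably many policies differ from $\pi_u$ at finitely many atoms. We can therefore choose $\pi_{u1}$ so that $D_u$ is infinite and avoids the earlier sets. Let $B_u$ consist of $2N_{|u|+1}$ atoms of $D_u$.

In both cases, $B_u\subset D_u$, and $B_u\cap D_w=\emptyset$ for every word $w$ later than $u$. This gives property 1 and disjointness. It also gives property 2, because $\pi_v$ arises from $\pi_{ub}$ by changes on such sets $D_w$. ∎

**Step 1: Construction of $p$.** For sample sizes $n_1<n_2<\cdots$, write $\bar\alpha_k=\alpha_{n_k}$, $\bar\beta_k=\beta_{n_k}$ and $m_k=4\max(\bar\alpha_k,\bar\beta_k)^2$. Since the rates tend to zero, we can choose the $n_k$ inductively, within any given infinite set, so that
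$$
M:=\sum_{k\ge1}2^{k-1}m_k\le1-\frac1{C_1},\qquad
\sum_{j>k}(\bar\alpha_j+\bar\beta_j)\le\frac{\bar\alpha_k\bar\beta_k}{(k+1)(n_k+2C_1)}. \tag{4}
$$
Apply Lemma 4 with $N_k\ge(k+1)C_1n_k^2/(\bar\alpha_k\bar\beta_k)$. For $|u|=k-1$, let $p$ give mass $m_k/(2N_k)$ to each cell of $B_u$. Put the remaining mass $1-M$ on $G$. None of these choices depends on the learner.

Define
$$
\theta_k=\frac k{k+1},\qquad h_k=\frac{\theta_k\bar\alpha_k}{\sqrt{m_k}}\le\frac12,\qquad\delta_k=\frac{\theta_k\bar\beta_k}{\sqrt{m_k}}\le\frac12 .
$$
Let $P_0$ have $f\equiv1/2$, and $r=h_k$ on every $B_u$ with $|u|=k-1$. Elsewhere, let $r$ be the constant that makes $\int rp\,d\mu=1$. This constant is at most $1/(1-M)\le C_1$.

**Step 2: Induction.** We construct DGPs $P_k$ and words $u_k$ of length $k$, each extending the previous one, with two properties:

- $P_k$ agrees with $P_0$ outside $B_{u_0}\cup\dots\cup B_{u_{k-1}}$;
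- under $P_k$, every $\pi_v$ such that $v$ begins with $u_k$ takes a best action wherever $r>0$.

Both hold for $k=0$. Given $P_{k-1}$ and $u=u_{k-1}$, run the learner at sample size $n_k$, with the nuisance functions of $P_{k-1}$ as its pilot. Call its output $\hat\pi^{(k)}$.

Under $P_{k-1}$, both $\pi_{u0}$ and $\pi_{u1}$ are optimal among all policies, so every regret is nonnegative. Apply Lemma 3 to the families (3) with $B=B_u$, $\pi^b=\pi_{ub}$, $h=h_k$ and $\delta=\delta_k$. We obtain $P_k$ with
$$
\mathbb E_{P_k}{\rm Reg}_{P_k}(\hat\pi^{(k)})\ge\left(\theta_k^2-\frac1{k+1}\right)\bar\alpha_k\bar\beta_k. \tag{5}
$$
On $B_u$, the new ratio $h_k(1+s_\sigma)$ is positive only where $s_\sigma=1$, and there $f=1/2\pm\delta_ke$. The best action at those points is that of $\pi_{u1}$ for the plus sign and that of $\pi_{u0}$ for the minus sign. Set $u_k=u1$ or $u_k=u0$ accordingly. Property 2 of Lemma 4 completes the induction.

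**Step 3: Passage to the limit.** We have $\Delta(P_{k-1},P_k)\le\bar\alpha_k+\bar\beta_k$. By (4), $P_k$ converges to a well specified $P$, and
$$
\Delta(P_k,P)\le\frac{\bar\alpha_k\bar\beta_k}{(k+1)(n_k+2C_1)} .
$$
Under $P$, the $k$-th pilot for $r$ has error at most $\theta_k\bar\alpha_k+\bar\alpha_k/(k+1)=\bar\alpha_k$. In the same way, the pilot for $f$ has error at most $\bar\beta_k$. By (5) and Lemma 1,
$$
\mathcal R_{n_k}(P)\ge\left(\theta_k^2-\frac2{k+1}\right)\bar\alpha_k\bar\beta_k .
$$
The factor in parentheses tends to one. ∎

### A.4 Proof of Theorem 2

For type III, apply Theorem 1 with $\alpha_n=\beta_n=\epsilon_n^{1/4}$.

For type II, Lemma 4 is unavailable. Instead, we make a visible change to the DGP, wait until the learner follows it, and then reverse it by a sign perturbation.

**Step 1: Disagreement sets.** The restrictions of $\Pi$ to $\mathcal X_{\rm c}$ form an infinite compact set, which has an accumulation point. Hence there are $\pi_\infty,\pi_1,\pi_2,\ldots\in\Pi$ such that the sets $D_j=\{x\in\mathcal X_{\rm c}:\pi_j(x)\ne\pi_\infty(x)\}$ satisfy
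$$
0<\mu(D_{j+1})\le\mu(D_j)/3,\qquad\mu\Big(\bigcup_jD_j\Big)\le1-1/C_1 .
$$
The sets $B_j=D_j\setminus\bigcup_{i>j}D_i$ are disjoint and have positive measure. Moreover, $\pi_i=\pi_\infty$ on $B_j$ for $i>j$.

Take $p\equiv1$. Let $P_0$ have $f\equiv1/2$, $r=1/2$ on $\bigcup_jB_j$, and $r$ constant elsewhere. The constant is at most $C_1$.

**Step 2: Induction.** We may assume that, with exact pilots, the expected regret tends to zero at every well specified DGP with this $p$ and $\pi^{\rm b}$. Otherwise the theorem already holds.

Suppose that $P_{k-1}$ agrees with $P_0$ outside $B_{j_1},\dots,B_{j_{k-1}}$, and that $\pi_\infty$ takes a best action wherever $r>0$. Choose $j_k>j_{k-1}$ and put $m_k=\mu(B_{j_k})$. For $k\ge2$, take $j_k$ so large that
$$
\sqrt{m_k}\le\frac{m_{k-1}}{48(n_{k-1}+2C_1)}. \tag{6}
$$
Define $e$ and $L$ from $B=B_{j_k}$, $\pi^0=\pi_{j_k}$ and $\pi^1=\pi_\infty$. Both policies are optimal among all policies under $P_{k-1}$.

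Obtain $P_k'$ from $P_{k-1}$ by replacing $f$ with $f-e/6$. Then $R_{P'_k}=R_{P_{k-1}}-L/12$, and $\pi^0$ is optimal among all policies under $P'_k$. Give the learner the nuisance functions of $P_k'$ as its pilot. Choose $n_k>n_{k-1}$ so large that its output $\hat\pi^{(k)}$ satisfies
$$
\mathbb E_{P_k'}{\rm Reg}_{P_k'}(\hat\pi^{(k)})\le m_k/24,\qquad k\epsilon_{n_k}\le m_k/24 .
$$

Now perturb $P_k'$ by (3), with the plus sign, $h=1/2$, $\delta=1/3$ and $N\ge24C_1n_k^2/m_k$. On $B$, the pair $(r_\sigma,f_\sigma)$ equals $(1,\,1/2+e/6)$ where $s_\sigma=1$, and $(0,\,1/2-e/2)$ where $s_\sigma=-1$. These are valid DGPs, and $\pi_\infty$ again takes a best action wherever $r_\sigma>0$.

Since $\bar R=R_{P_{k-1}}+L/12$, every policy $\pi$ satisfies
$$
{\rm Reg}_{P_k'}(\pi)+\max_\Pi\bar R-\bar R(\pi)\ge2\,{\rm Reg}_{P_{k-1}}(\pi)+m_k/6\ge m_k/6 .
$$
Lemma 2 therefore gives a member $P_k$ with
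$$
\mathbb E_{P_k}{\rm Reg}_{P_k}(\hat\pi^{(k)})\ge m_k/6-m_k/24-m_k/24=m_k/12 .
$$

**Step 3: Passage to the limit.** Both $\Delta(P_{k-1},P_k)$ and $\Delta(P_k',P_k)$ are at most $\sqrt{m_k}$. By (6), $P_k$ converges to a well specified $P$ with $(n_k+2C_1)\Delta(P_k,P)\le m_k/24$.

Use the pilots above at the sample sizes $n_k$, and exact pilots at all other sizes. Their errors under $P$ tend to zero. By Lemma 1, the expected regret under $P$ at $n_k$ is at least $m_k/24\ge k\epsilon_{n_k}$. ∎

### A.5 Proofs of Theorems 3 and 4 and Corollary 1

Call a sequence of events *likely* if the complements have probability at most $c'n\exp(-cn\tau_n^2)$ for some $c,c'>0$. Finite intersections of likely events are likely. Since $n\tau_n^2/(\psi(n)+\log n)\to\infty$, a likely event has probability at least $1-e^{-\psi(n)}$ for large $n$. By Hoeffding's inequality, it is likely that any $O(n)$ given uniformly bounded sample averages are all within $\tau_n$ of their means.

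**Lemma 5.** Let a function $R$ attain its maximum over a list, first at index $j^*$. There is $t_0>0$ with the following property. If $n\ge j^*$, $t\le t_0$, and $|\hat R(\pi_j)-R(\pi_j)|\le t$ for all $j\le n$, then ${\rm First}(\hat R,t)=\pi_{j^*}$.

*Proof.* The index $j^*$ passes the test. Any index that passes has value at least $R(\pi_{j^*})-4t$. The finitely many earlier indices have strictly smaller values, so they fail when $t$ is small. ∎

**Proof of Theorem 3.** By (2) and Hoeffding's inequality, it is likely that
$$
|\hat R_{\rm DRCS}(\pi_j)-R_P(\pi_j)|\le\alpha_n\beta_n+\tau_n\quad\text{for all }j\le n,
$$
with constants that do not depend on the pilot. Apply Lemma 5. ∎

**Lemma 6.** For every $P$, there is a deterministic sequence $\zeta_n\to0$ such that the event $\int\max_a|\hat f_{\rm H}-f|\,p\,d\mu\le\zeta_n$ is likely. This also holds when only half of the historical data are used.

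*Proof.* Put $\nu_a(C)=P(X\in C,A=a)$ and $y_a(C)=\mathbb E[Y1\{X\in C,A=a\}]$. It is likely that their empirical versions $\hat\nu_a,\hat y_a$ are within $\tau_n$ of them for all $a$ and all $C\in\mathcal Q_{k_n}$. On a cell $C$, we have $\hat\nu_a(C)\hat f_{\rm H}=\hat y_a(C)$, and hence $|\nu_a(C)\hat f_{\rm H}-y_a(C)|\le2\tau_n$.

Thus $\hat f_{\rm H}(a,\cdot)$ is within $2k_n\tau_n\to0$ in $L^1(\nu_a)$ of the cellwise $\nu_a$-average of $f(a,\cdot)$. By martingale convergence, that average tends to $f(a,\cdot)$ in $L^1(\nu_a)$. Finally, use $p\,d\mu\le C_2\,d\nu_a$ and sum over $a$. ∎

**Proof of Theorem 4.**

**Step 1: The tolerance is valid.** Let $R_{\rm d}(\pi)=\int_{\mathcal X_{\rm d}}f(\pi,x)q\,d\mu$, and take $n$ so large that $\tau_n\le1$. It is likely that $\hat\nu_a$, $\hat y_a$ and $\hat q$ are within $\tau_n$ of their means at each of the first $k_n$ atoms, and that $|\hat q(\mathcal X_{\rm d})-q(\mathcal X_{\rm d})|\le\tau_n$. On this event,
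$$
|\tilde f-f|=\frac{|\hat y_a-f\hat\nu_a|}{\hat\nu_a}\le2\sqrt{\tau_n}\ \text{ on }S,\qquad\sum_{x\in S}|\hat q(\{x\})-q(\{x\})|\le\sqrt{\tau_n},
$$
and $|\hat q(\mathcal X_{\rm d}\setminus S)-q(\mathcal X_{\rm d}\setminus S)|\le2\sqrt{\tau_n}$. For every policy $\pi$, it follows that
$$
|\hat R_{\rm d}(\pi)-R_{\rm d}(\pi)|\le3\sqrt{\tau_n}+q(\mathcal X_{\rm d}\setminus S)\le T\le7\sqrt{\tau_n}+q(\mathcal X_{\rm d}\setminus S).
$$

**Step 2: The tolerance tends to zero.** On the same event, $S$ contains every $x_i$ with $i\le k_n$ and $p(\{x_i\})\ge2C_2\sqrt{\tau_n}$. Each atom of positive $q$-mass eventually meets these conditions. Hence $T$ is bounded by a deterministic sequence that tends to zero.

**Step 3: The final comparison.** Each group $\Pi^l$ is compact, so $R_{\rm d}$ has a first maximizer $\pi^{*l}$ in its enumeration. This policy also maximizes $R_P$ in the group. By Lemma 5, on the event above and for large $n$, the algorithm selects exactly $\pi^{*1},\dots,\pi^{*J}$.

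Apply Lemma 6, and apply Hoeffding's inequality conditionally on the historical data. It is likely that the final scores of these $J$ fixed policies are within $\tau_n+C_1\zeta_n$ of their values. For large $n$, this is less than half of every positive gap between the $J$ values. The output is then optimal. ∎

**Proof of Corollary 1.** Part 1 follows from Theorem 2, and from Theorem 4 with $\psi(n)=\log n$. In part 2, sufficiency follows from Theorem 3 and Proposition 1. For necessity, apply Theorem 1 along an infinite set on which $\sqrt n\,\alpha_n\beta_n\to\infty$. ∎

### A.6 Proof of Theorem 5

Let $V(\pi)=\int_{\mathcal X_+}f(\pi,x)p\,d\mu$, which is the mean of $\hat V_i(\pi)$. Let $V^\dagger$ and $R^\dagger$ be the maxima of $V$ and $R_P$ over all policies. Since $\max_af(a,x)-f(\pi,x)\ge0$ and $r\le C_11_{\mathcal X_+}$,
$$
R^\dagger-R_P(\pi)\le C_1\{V^\dagger-V(\pi)\}. \tag{7}
$$
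Put $\xi=\sum_{i=1}^2|\hat V_2(\hat\pi^i)-V(\hat\pi^i)|$. The output satisfies $V(\hat\pi_n)\ge\max_iV(\hat\pi^i)-\xi$. The two halves are independent, so $\mathbb E\xi\le cC_2/\sqrt{n^{\rm hst}}$, and the event $\xi\le2\tau_n$ is likely.

Suppose that $P$ is well specified. Some member of $\Pi$ takes a best action $q$-almost everywhere, and hence $p$-almost everywhere on $\mathcal X_+$. Thus $\sup_{\Pi_0}V=V^\dagger$. By (1),
$$
\mathbb E[V^\dagger-V(\hat\pi^1)]\le1/n+cC_2\kappa/\sqrt{n^{\rm hst}} .
$$
Together with (7) and the bound on $\mathbb E\xi$, this proves the first claim.

Otherwise, $g=R^\dagger-\max_\Pi R_P$ is positive. We have $V^\dagger-V(\hat\pi^2)\le2\int\max_a|\hat f_{\rm H}-f|\,p\,d\mu$. By Lemma 6 and (7), it is likely that
$$
{\rm Reg}_P(\hat\pi_n)\le2C_1(\zeta_n+\tau_n)-g .
$$
The right side is negative for large $n$. Since regret is at most one, the last claim follows as well. ∎

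### A.7 Proof of Theorem 6

When $r$ stays close to one, a sign perturbation may destroy correct specification, so the induction of Section A.3 does not apply. We show instead that a tie can always be restored. Call $P\in\mathcal M_\eta$ *interior* if $\|r-1\|_\infty<\eta$ and $\|f-1/2\|_\infty<1/2$.

**Lemma 7.** The interior DGPs at which $R_P$ has two distinct maximizers in $\Pi$ are dense in $\mathcal M_\eta$.

*Proof.* Shrinking $(r,f)$ toward $(1,1/2)$ shows that interior DGPs are dense. Fix an interior pair $(r,f_0)$ and $\epsilon>0$, and let
$$
U=\{f:\ \|f-f_0\|_2<\epsilon,\ \|f-1/2\|_\infty<1/2\}.
$$
This set is convex and open in $L^\infty$. Suppose, for a contradiction, that every $f\in U$ has a unique optimal policy $\pi_f\in\Pi$.

Consider the Hilbert space with inner product $\langle g,g'\rangle=\int\sum_ag(a,x)g'(a,x)\,q\,d\mu$. The value of $\pi$ is $\langle f,\pi\rangle$, and $\Pi$ is compact in this space. Let $K$ be its closed convex hull, whose members are stochastic policies.

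The closed convex hull of a compact set in a Hilbert space is compact, and its extreme points lie in the original set. Also, a compact convex set is the closed convex hull of its extreme points (Rudin, 1991, Theorems 3.20, 3.23 and 3.25). The maximizers of $\langle f,\cdot\rangle$ form a compact face of $K$, whose extreme points therefore lie in $\Pi$. Hence, for $f\in U$, the policy $\pi_f$ is the unique maximizer over $K$ as well.

Fix $f\in U$ and $\lambda>0$ such that the closed $L^\infty$ ball of radius $\lambda$ about $f$ lies in $U$. Let $\bar\pi$ maximize
$$
\langle f,\pi\rangle-\tfrac\lambda2\langle\pi,\pi\rangle
$$
over $K$. The first-order condition says that $\bar\pi$ maximizes $\langle f-\lambda\bar\pi,\cdot\rangle$ over $K$. Since $f-\lambda\bar\pi\in U$, it follows that $\bar\pi\in\Pi$. In particular, $\bar\pi$ is deterministic. For every $\pi\in\Pi$, the same condition now gives
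$$
\langle f,\bar\pi-\pi\rangle\ge\lambda\langle\bar\pi,\bar\pi-\pi\rangle=\lambda\,q(\pi\ne\bar\pi).
$$
If $\|f'-f\|_\infty<\lambda/2$, replacing $f$ by $f'$ changes the left side by at most $\lambda\,q(\pi\neq\bar\pi)$. Hence $\pi_{f'}=\bar\pi$.

The map $f\mapsto\pi_f$ is therefore locally constant. Since $U$ is connected, it equals a single policy $\pi^*$.

The policy $\pi^*$ is not isolated, so some $\pi'\in\Pi$ satisfies $0<d(\pi',\pi^*)<\epsilon^2$. On $\{\pi'\ne\pi^*\}$, replace $f_0(a,x)$ by $1/4+\pi'(a\mid x)/2$. The resulting function lies in $U$, and under it $\pi'$ is strictly better than $\pi^*$. This is a contradiction. ∎

**Proof of Theorem 6.** Let $O_k$ be the set of $P\in\mathcal M_\eta$ for which some $n\ge k$ and some pilot satisfy
$$
\|\hat r-r\|_2<\alpha_n,\qquad\|\hat f-f\|_2<\beta_n,\qquad\mathbb E_P{\rm Reg}_P(\hat\pi_n)>(1-1/k)\alpha_n\beta_n .
$$
By Lemma 1, $O_k$ is open. The set in the theorem contains $\bigcap_kO_k$, so it suffices to show that each $O_k$ is dense.

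Take $P$ as in Lemma 7, with maximizers $\pi^0\neq\pi^1$. Choose $\gamma>0$ with $|r-1|\le\eta-\gamma$ and $\gamma\le f\le1-\gamma$. Choose $\theta\in(0,1)$ with $\theta^2>1-1/k$. Since $\mu$ has no atoms, for every large $n$ there is a set $B\subset\{\pi^0\ne\pi^1\}$ of mass
$$
m=\max(\alpha_n,\beta_n)^2/\gamma^2,
$$
and it can be split into any number of cells of equal mass.

Use (3) with $h=\theta\alpha_n/\sqrt m\le\gamma$ and $\delta=\theta\beta_n/\sqrt m\le\gamma$. All resulting DGPs lie in $\mathcal M_\eta$. Give the learner the nuisance functions of $P$ as its pilot. Under each perturbed DGP, the pilot errors are $\theta\alpha_n$ and $\theta\beta_n$.

The learner is proper, so its regret under $P$ is nonnegative. Lemma 3 gives a DGP with expected regret at least $\theta^2\alpha_n\beta_n-C_1n^2/N$. For large $N$, this DGP lies in $O_k$. It is within $\alpha_n+\beta_n$ of $P$, so letting $n$ grow proves density.

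For the last statement of the theorem, given $\epsilon_n\to0$, take $\alpha_n=\beta_n=\epsilon_n^{1/4}$. ∎

### A.8 Proof of Theorem 7

Use $n_k$, $m_k$, $N_k$, the tree, and $p$ from Section A.3, with $\alpha_n=\beta_n=\epsilon_n^{1/4}$. Then $m_k=4\sqrt{\epsilon_{n_k}}$. Start from the DGP with $r\equiv1$, uniform $\pi^{\rm b}$, and $f\equiv1/2$. In the induction, keep $r\equiv1$ and replace (3) on $B_u$ by
$$
\pi^{\rm b}_\sigma=\frac{1\mp s_\sigma e/4}{|\mathcal A|},\qquad f_\sigma=\frac12+\frac{s_\sigma}4\pm\frac e{16}.
$$
Since $\sum_ae(a,x)=0$, these are valid DGPs, and they satisfy Assumption 1. On $B_u$, the averages of $\pi_\sigma^{\rm b}$ and $\pi^{\rm b}_\sigma f_\sigma$ over $\sigma$ are $1/|\mathcal A|$ and $1/(2|\mathcal A|)$. Both families are therefore sign perturbations, with $\bar R=R_{P_{k-1}}\pm L/16$.

Throughout $B_u$, the best action is that of $\pi_{u1}$ for the upper sign and that of $\pi_{u0}$ for the lower sign. Hence the induction proceeds as before, using Lemma 3 with $t=1/16$. Moreover,
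$$
\Delta(P_{k-1},P_k)\le(5/16+1/4)\sqrt{m_k}\le\bar\alpha_k+\bar\beta_k .
$$
By (4) and Lemma 1, the expected regret at sample size $n_k$ under the limiting DGP is at least
$$
\left(\frac14-\frac2{k+1}\right)\sqrt{\epsilon_{n_k}} .
$$
Dividing by $\epsilon_{n_k}$ and letting $k\to\infty$ completes the proof. ∎
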